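# Federated Split Learning with a Single Server Model: The Exact Communication–Storage Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CSE-FSL method of Mu and Shen saves communication by uploading smashed data infrequently, and saves storage by keeping one server-side model. We ask whether both savings can be optimal when storage is counted in bits. For smooth, strongly convex server losses we determine the tradeoff, including its leading constant. Suppose the server stores $c>1$ times the number of bits needed to write down its answer. If it evaluates one gradient per upload, as CSE-FSL does, its minimax error is asymptotically $\max\{1,1/(c-1)\}$ times that of a server with unlimited storage. Full efficiency therefore requires two models' worth of bits. With a second gradient evaluation per upload, $1+o(1)$ models' worth suffices. Both upper bounds hold for heterogeneous clients and every arrival order. The lower bound rests on a sharp inequality for the Fisher information that a finite-state machine can retain from a Gaussian stream.

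## I. Introduction

Federated split learning (FSL) divides a network between many clients and a server [2]. Clients upload their cut-layer activations, called smashed data, and the server trains the remaining layers on them. An auxiliary network lets each client train without gradients from the server [3].

Mu and Shen [1] add two savings in their method CSE-FSL. A client uploads only one mini-batch in every $h$. The server keeps a single model, which it updates whenever an upload arrives. They count storage in parameters and evaluate the two savings separately.

Counting bits shows that the savings interact. After $M$ uploads, a strongly convex model can be learned to accuracy of order $M^{-1/2}$, which takes about $\frac12\log_2M$ bits per parameter to record. However, the last steps of stochastic gradient descent (SGD) have size of order $1/M$, and resolving them takes twice as many bits. The single model thus carries a second model's worth of low-order digits.

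*Are these digits necessary, or can a server store one model and still make full use of every upload?*

Let $d$ be the number of server parameters, $\sigma^2$ the gradient variance and $\mu$ the strong convexity constant. With $c\cdot\frac d2\log_2M$ bits, where $c>1$, we show that the minimax mean squared error is

$$
(1+o(1))\,\frac{\sigma^2}{\mu^2M}\times
\begin{cases}
\max\left\{1,\dfrac1{c-1}\right\} & \text{with one gradient per upload,}\\[2mm]
1 & \text{with two gradients per upload.}
\end{cases}
\tag{1}
$$

Our contributions are the following.

- We prove that a machine with $W$ states retains Fisher information at most $2M(\ln W+d)/\ln M$ from $M$ Gaussian samples. The constant 2 is optimal.
- We show that a one-gradient server must pay for this memory in addition to its model. The bound covers every rounding, momentum, averaging and error-feedback scheme.
- We give a one-gradient server that attains the bound.
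- We give a two-gradient server that is asymptotically optimal in communication and storage together. It measures the last digits of a gradient before the first ones, then converts the gradient into the model in place.

Section II reviews earlier work and Section III sets up the model. Section IV describes the two servers, Section V states the guarantees, and Section VI concludes. Proofs are in the appendices.

## II. Related Works

**Federated split learning.** Later methods align the auxiliary network with the server [4], use zeroth-order client updates [5], or reuse stale activations [6]. They give convergence upper bounds. We know of no FSL lower bound in terms of the number of bits in the server's state.

**Memory-limited estimation.** For time-invariant automata with unlimited samples, estimation needs twice the bits of the answer [7], [8]. Those results do not cover a server with a clock, such as one with a step-size schedule. Bounds derived from communication constraints [9], [10] allow a clock. For a dense Gaussian mean, however, they give no penalty once there are a constant number of bits per parameter.

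The closest work is that of Braverman, Garg and Woodruff [11]. They show that computing the majority of $M$ random bits needs $\Omega(\log M)$ bits of memory, and they prove direct-sum versions; see also [12]. The insight that a streaming sum costs memory at every time scale is theirs. Our Proposition 2 is a counterpart for Gaussian estimation, with a different proof and the optimal constant. It uses the conditional-score formula of [10] and a comparison of smoothed entropies in the spirit of [13].

**Memory-limited optimization.** The size of the answer is the standard lower bound on memory [14]. Superlinear bounds are known for nonsmooth problems with exact gradients [15]. Our bound exceeds the size of the answer on smooth problems with condition number arbitrarily close to one.

**Low-precision training.** High-precision master weights are common in practice [16]. Our algorithms use stochastic rounding [17], shrinking quantization ranges [18], and lattice residues decoded with side information [19], [20]. The two-gradient server also uses an anchor gradient as in streaming SVRG [21], and recursive gradient differences as in SARAH [22]. Recovering a number from residues at different scales is familiar from phase estimation [23]. To our knowledge, neither line of (1) was previously known.

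## III. The Server Model

### A. The Server-Side Problem

There are $n$ clients and $T$ rounds. In each round every client uploads once, in an arbitrary order, so there are $M=nT$ uploads.

As in the definition of the server objective in [1], the client-side model is held fixed. An upload from client $i$ is an independent draw $\xi\sim\mathcal D_i$ of smashed data and labels. It defines a loss $f(\cdot;\xi)$ on $\mathbb R^d$. The server seeks the minimizer $x^*$ of

$$
F=\frac1n\sum_{i=1}^nF_i,\qquad F_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f(x;\xi).
$$

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $L,\ \mu,\ \kappa=L/\mu$ | smoothness, strong convexity, condition number |
| $R$ | bound on $\lVert x^*\rVert$ |
| $b=\frac12\log_2M$ | bits per parameter in one model |
| $S=d(b+s)$ | server storage, with $s$ spare bits per parameter |
| $\ell=\lceil\log_2M\rceil$ | scale of the lower-order terms |
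| $\mathcal E_0=\sigma^2/(\mu^2M)$ | benchmark error |

### B. Servers with $S$ Bits

Between arrivals, a *$p$-gradient server* holds one of at most $2^S$ states. When $\xi$ arrives, it evaluates $\nabla f(\cdot;\xi)$ at up to $p$ points of its choice, selects a new state, and discards $\xi$. Its output $\hat x$ is computed from the final state.

All these choices may depend on the arrival count, the client's identity, and a read-only random string independent of the data. Computation and scratch space during an arrival are not charged. The CSE-FSL update, in any finite-precision implementation, is a one-gradient server.

Let $\mathcal E_p$ be the infimum, over $p$-gradient servers with $S$ bits, of the worst-case value of $\mathbb E\|\hat x-x^*\|^2$. The worst case is over arrival orders and over problems satisfying the assumptions of Section V.

### C. Challenges

A lower bound cannot simply add the size of the model to the size of an accumulator. The server might use the same bits for both at different times, and our two-gradient server does exactly that.

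An upper bound faces a different obstacle. With heterogeneous clients, a partial sum of gradients can be arbitrarily large even when the sum over the round is small.

## IV. Storage-Limited Servers

### A. Wrap-Around Accumulation

Let $\mathbb G(\alpha)=(\alpha/\sqrt d)\mathbb Z^d$. Let $Q_\alpha$ round each coordinate at random to a neighboring grid value, so that $\mathbb EQ_\alpha(v)=v$ and $\|Q_\alpha(v)-v\|\le\alpha$.

**Lemma 1.** *Let $k\ge1$.*

1. *For $q\ge1$, a ball of radius $q\sqrt k$ in $\mathbb R^k$ contains at most $(7q)^k$ integer points.*
2. *There is a sublattice $\Lambda_k\subseteq\mathbb Z^k$ with the following property. For every integer $q\ge1$, the group $\mathbb Z^k/q\Lambda_k$ has at most $(28q)^k$ elements, and distinct integer points in a ball of radius $q\sqrt k$ have distinct residues.*

Thus a point of $\mathbb G(\alpha)$ in a known ball of radius $\rho\ge\alpha$ costs at most $d\log_2(7\rho/\alpha)$ bits. A sum kept modulo $q\Lambda_k$ can be decoded whenever its *final* value lies in a known ball. The order of its terms and the size of its partial sums do not matter.

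Let $U(\xi)\in\mathbb R^d$ be computed from an upload, and put $\bar U=\frac1n\sum_i\mathbb E_{\mathcal D_i}U$. The procedure $\mathrm{Add}(v,U,\alpha,\rho)$ adds an estimate of $\bar U$ to a stored vector $v\in\mathbb G(\alpha)$, working on $k$ coordinates at a time.

It runs for $P=\ell^2$ slots of $m$ uploads each, where $m$ is a multiple of $n$. In slot $p=0,\dots,P-1$, the active coordinates are $pk+1,\dots,pk+k$ modulo $d$. Coordinate $j$ is active in $N_j\ge\lfloor Pk/d\rfloor$ slots.

**Step 1: accumulate.** At each arrival, add the active coordinates of $Q_{\alpha\sqrt m}(U(\xi))$, in grid units, to a register in $\mathbb Z^k/q\Lambda_k$. Here $q=\lceil2(\rho/\alpha)\sqrt{md/k}\rceil$.

**Step 2: decode.** At the end of the slot, decode the register in the ball of radius $q\sqrt k$ about zero. This gives the slot average $u_p$, which we set to zero on inactive coordinates.

**Step 3: merge.** Set $v\leftarrow Q_\alpha\big(v+\operatorname{diag}(1/N_j)\,u_p\big)$ and clear the register.

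We store $v$ in the ball of radius $3\rho$ about zero, and models in the ball of radius $5R$. If a stored vector leaves its prescribed ball, or decoding finds no point, the server halts and outputs zero.

### B. The One-Gradient Server

This server runs SGD with a few large batches.

> **Algorithm 1.** The inputs are a budget $M'\in[M/\ell,M]$ and an integer $k\in[d/\ell,d]$. Set
> $$K=\ell^2,\qquad K_0=\lceil\kappa\ell\rceil,\qquad m=n\lfloor M'/(n\ell^4)\rfloor,$$
> $$\eta_j=\frac1{L+\mu(j-K_0)_+},\qquad \rho_j=R\Big(1-\frac1\kappa\Big)^{\min\{j,K_0\}}+\frac{\ell^8}{\sqrt M},\qquad \alpha_j=\frac{\rho_j}{\ell^{11}}.$$
> Start from $x_0=0$. For $j=1,\dots,K$, compute
> $$g_j=\mathrm{Add}\big(0,\nabla f(x_{j-1};\cdot),\alpha_j,2L\rho_{j-1}\big),\qquad x_j=Q_{\alpha_j}(x_{j-1}-\eta_jg_j).$$
> Output $x_K$.

A *short run* means Algorithm 1 with $M'=M/\ell$ and $k=\lceil d/\ell\rceil$.

### C. The Two-Gradient Server

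**Algorithm 2** has four steps. Almost all uploads are spent in the second.

**Step 1: coarse anchor.** Make a short run and keep only $w=Q_{\ell^{-8}}(x_K)$.

**Step 2: last digits of the gradient.** Set
$$M_2=n\lfloor(1-3/\ell)T\rfloor,\qquad N=\lceil\sqrt M\rceil,\qquad \alpha=\ell^{-5}N/M_2.$$
Let $\Sigma\in\mathbb Z^d$ be the sum of $Q_{\ell^{-5}}(\nabla f(w;\xi))$, in grid units, over $M_2$ uploads. Accumulate it modulo $N\ell^{14}\Lambda_d$.

This residue determines $\lfloor\Sigma/N\rfloor$ modulo $\ell^{14}\Lambda_d$. Keep only the latter residue and $w$. Define
$$v_0=(\alpha/\sqrt d)\lfloor\Sigma/N\rfloor,$$
which the server does not yet know.

**Step 3: first digits of the gradient.** Make a short run on the loss $y\mapsto\frac\mu2\|y\|^2-\langle\nabla f(w;\xi),y\rangle$, obtaining $\hat y$. Decode $v_0$ from its residue in the ball of radius $\ell^{14}\alpha$ about $\mu\hat y$. Discard $\hat y$.

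**Step 4: conversion in place.** Use $k$, $m$ and $K_0$ from a short run. Redefine
$$\rho_j=\ell^{-8}(1-1/\kappa)^j+\ell^8/\sqrt M,\qquad \alpha_j=\rho_j/\ell^{11}.$$
Start from $x_0=w$. For $j=1,\dots,K_0$, compute
$$x_j=Q_{\alpha_j}(x_{j-1}-v_{j-1}/L),$$
$$v_j=\mathrm{Add}\big(v_{j-1},\ \nabla f(x_j;\cdot)-\nabla f(x_{j-1};\cdot),\ \alpha,\ 5L\rho_{j-1}\big).$$
During this call, $x_j$ is stored as a point within $5\rho_{j-1}$ of $x_{j-1}$. Output $x_{K_0}$.

In Step 4, the gradient loses leading digits at the rate at which the model gains trailing ones, so the two share the same space.

## V. Performance Analysis

### A. Convergence Analysis

**Assumption 1.** Every $f(\cdot;\xi)$ is $L$-smooth, $F$ is $\mu$-strongly convex, and $\|x^*\|\le R$.

**Assumption 2.** For every $i$ and $x$, the noise $\zeta=\nabla f(x;\xi)-\nabla F_i(x)$, with $\xi\sim\mathcal D_i$, satisfies
$$\mathbb E\zeta=0,\qquad \mathbb E\|\zeta\|^2\le\sigma^2,\qquad \mathbb E\exp(\|\zeta\|^2/\nu^2)\le2.$$

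Smoothness of each sample loss is also assumed in [1]. We assume nothing about the differences $\nabla F_i-\nabla F$.

Throughout, $0<\mu<L$, $R>0$ and $\nu\ge2\sigma>0$ are fixed. The letter $C$ denotes constants depending only on these five numbers, and $M$ exceeds such a constant. The dimension and the number of clients may vary with $M$, subject to

$$d\ge b,\qquad T\ge\ell^6. \tag{2}$$

The first proposition records two standard benchmarks. They show that $\mathcal E_0$ cannot be improved asymptotically, and that any error of order $1/M$ needs $d(b-O(1))$ bits. We therefore call $db$ bits *one model*.

**Proposition 1.** *Every server, even one with unrestricted access to its uploads, has worst-case error at least*
$$\max\Big\{(1-C/M)\,\mathcal E_0,\ \tfrac18R^2\,4^{-S/d}\Big\}.$$

The next result holds for all $d\ge1$ and $M\ge2$.

**Proposition 2.** *Let $X_1,\dots,X_M$ be independent $\mathcal N(\theta,I_d)$ vectors. Let each of $\omega_0,\dots,\omega_M$ take at most $W$ values. Suppose $\omega_0$ is independent of the samples, and $\omega_t$ is drawn from a kernel given $(\omega_{t-1},X_t)$. The kernels may vary with $t$, but neither they nor the law of $\omega_0$ depend on $\theta$. Then, for every $\theta$, the trace of the Fisher information of $\omega_M$ satisfies*
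$$J_M(\theta)\le\frac{2M(\ln W+d)}{\ln M}.$$

**Proposition 3.** *For $s\ge0$, even with identical clients,*
$$\mathcal E_1\ge\Big(1-\frac2b\Big)\frac{b}{s+C\log_2b}\,\mathcal E_0.$$

**Proposition 4.** *Algorithm 1 with $M'=M$ stores at most $(d+k)b+Cd\log_2b$ bits, and*
$$\mathbb E\|\hat x-x^*\|^2\le\Big(1+\frac Cb\Big)\frac dk\,\mathcal E_0.$$

**Proposition 5.** *Algorithm 2 stores at most $db+Cd\log_2b$ bits, and*
$$\mathbb E\|\hat x-x^*\|^2\le\Big(1+\frac Cb\Big)\mathcal E_0.$$

### B. Communication and Storage Analysis

**Theorem 1.** *Let $M\to\infty$ under (2), with $s/\log b\to\infty$. Then*
$$\mathcal E_1=(1+o(1))\max\{1,b/s\}\,\mathcal E_0,\qquad \mathcal E_2=(1+o(1))\,\mathcal E_0.$$

*Proof.* The lower bounds are Propositions 1 and 3, and the upper bound on $\mathcal E_2$ is Proposition 5. In Proposition 4, take $k=\min\{d,\lfloor d(s-C\log_2b)/b\rfloor\}$. The storage is then at most $S$. Since $d\ge b$,
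$$k/d\ge\min\{1,(s-C\log_2b-1)/b\}=(1-o(1))\min\{1,s/b\},$$
and this exceeds $1/\ell$ for large $M$. ∎

Taking $s=(c-1)b$ gives (1). The constant 2 in Proposition 2 is optimal, because a smaller one would make the proof of Proposition 3 contradict Proposition 4.

**Table II. Asymptotic minimax error relative to unlimited storage**

| Storage in models | One gradient per upload | Two gradients per upload |
|---|---|---|
| $1+C(\log_2b)/b$, with $C$ large | $\Theta(\log M/\log\log M)$ | $1$ |
| $c\in(1,2)$ | $1/(c-1)$ | $1$ |
| $c\ge2$ | $1$ | $1$ |

For fixed $c$, the same factors multiply the number of uploads needed to reach a given error. For example, a one-gradient server with 25% spare storage needs four times as many uploads as an unconstrained one.

The separation has a simple cause. In the hard instance, a gradient reveals the last digits of $x^*$ only at points that already have its first digits. A one-gradient server must therefore hold those first digits while it averages noise. Subtracting two gradients of the same upload cancels most of the noise. This lets Algorithm 2 do its long averaging at a point that is cheap to store.

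## VI. Conclusions

A server that evaluates one gradient per upload needs two models' worth of bits to use its uploads with full asymptotic efficiency. Below that, the penalty is $1/(c-1)$. A second gradient evaluation removes the penalty without additional communication.

The upper bounds concern a fixed client-side model and a strongly convex server loss. They are asymptotic: we have not optimized the logarithmic overheads or the cost of lattice decoding, and we report no experiments. The corresponding tradeoff for nonconvex losses remains open.

## Appendix A. Proof of Proposition 1

We use the van Trees inequality [24] in the following form. Give $\theta$ independent coordinates with density $a^{-1}\cos^2(\pi\theta_j/2a)$ on $[-a,a]$. Observe either $M$ independent $\mathcal N(\theta,I_d)$ samples or a finite-valued randomized function of them. If the observation has Fisher information trace $J(\theta)$, every estimator satisfies

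$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\mathbb EJ(\theta)+\pi^2d/a^2}. \tag{3}$$

For the first bound, take $f(x;X)=\frac\mu2\|x\|^2-\frac\sigma{\sqrt d}\langle X,x\rangle$, with $X\sim\mathcal N(\theta,I_d)$ and $a=\mu R/\sigma$. Then $x^*=\sigma\theta/(\mu\sqrt d)$ has norm at most $R$. The noise has law $\mathcal N(0,\sigma^2I_d/d)$. It satisfies Assumption 2 because
$$\mathbb E\exp(\|\zeta\|^2/4\sigma^2)=\Big(1-\frac1{2d}\Big)^{-d/2}\le\sqrt2.$$
Here $J=Md$, so (3) gives error at least $\sigma^2\mu^{-2}/(M+\pi^2/a^2)$.

For the second bound, take $f(x)=\frac\mu2\|x-x^*\|^2$, with $x^*$ uniform in the ball of radius $R$. Fix the server's random string. Balls of radius $R2^{-(S+1)/d}$ about its at most $2^S$ outputs cover at most half the volume. The error is therefore at least $\frac12R^24^{-(S+1)/d}\ge\frac18R^24^{-S/d}$. ∎

## Appendix B. Proof of Proposition 2

Fix $\theta$ and put $G_t=X_t-\theta$. Differentiating the Gaussian density shows that the score of $\omega_t$ is
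$$Y_t=\mathbb E[G_1+\dots+G_t\mid\omega_t].$$
Hence $J_t=\mathbb E\|Y_t\|^2$ and $Y_0=0$.

Given $\omega_{t-1}$, the pair $(G_t,\omega_t)$ is independent of the earlier samples. It follows that $Y_t=\mathbb E[Y_{t-1}+G_t\mid\omega_t]$. The discarded part $E_t=Y_{t-1}+G_t-Y_t$ therefore satisfies

$$\mathbb E[E_t\mid\omega_t]=0,\qquad D_t:=\mathbb E\|E_t\|^2=d-(J_t-J_{t-1})\ge0. \tag{4}$$

**Bounding one transition.** Let $G$ be a standard Gaussian vector independent of everything else. Let $H_t(u)$ be the differential entropy of $Y_t+\sqrt u\,G$, in nats. We claim that

$$H_{t-1}(u+1)\le H_t(u)+\frac{D_t}{2u}. \tag{5}$$

Write the density of $Y_t+\sqrt u\,G$ as $e^{-V}$. Up to an additive constant,
$$V(y)=\frac{\|y\|^2}{2u}-\ln\mathbb E\exp\Big(\frac{\langle y,Y_t\rangle}u-\frac{\|Y_t\|^2}{2u}\Big).$$
The logarithm is convex in $y$, so
$$V(y+e)\le V(y)+\langle\nabla V(y),e\rangle+\frac{\|e\|^2}{2u}.$$

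Take $y=Y_t+\sqrt u\,G$ and $e=E_t$. The linear term is integrable, since $\nabla V$ grows at most linearly, and it has mean zero by (4). Thus $\mathbb EV(y+e)\le H_t(u)+D_t/(2u)$.

The vector $y+e=Y_{t-1}+G_t+\sqrt u\,G$ has entropy $H_{t-1}(u+1)$, because $G_t$ is independent of $Y_{t-1}$. By Gibbs' inequality this entropy is at most $\mathbb EV(y+e)$. This proves (5).

**Summing over time scales.** Apply (5) at times $t,t-1,\dots,1$ with $u=1,2,\dots,t$. Since $Y_0=0$,
$$H_t(1)\ge\frac d2\ln\big(2\pi e(t+1)\big)-\sum_{j=1}^t\frac{D_{t+1-j}}{2j}.$$
Also $H_t(1)\le\ln W+\frac d2\ln(2\pi e)$, because $Y_t$ takes at most $W$ values. Using (4) and $\sum_{j\le t}1/j\le1+\ln t$, we obtain
$$\sum_{j=1}^t\frac{J_{t+1-j}-J_{t-j}}j\le2\ln W+d.$$

Sum this over $t=1,\dots,M$. For each $j$ the increments telescope, and (4) gives $J_{M+1-j}\ge J_M-(j-1)d$. Therefore
$$M(2\ln W+d)\ge\sum_{j=1}^M\frac{J_{M+1-j}}j\ge J_M\ln M-Md.$$
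Rearranging proves the proposition. ∎

## Appendix C. Proof of Proposition 3

**The instance.** Fix a smooth function $\phi$ with $\phi(t)=t$ on $[0,1]$, $\phi=0$ on $[5,\infty)$ and $|\phi'|\le1$. Put $\psi(y)=\phi(\|y\|)y/\|y\|$, with $\psi(0)=0$.

The Jacobian $D\psi$ is symmetric, with eigenvalues $\phi'(\|y\|)$ and $\phi(\|y\|)/\|y\|$, so $\|D\psi\|\le1$. Moreover, $\psi(y)=\chi(\|y\|^2)y$ for a fixed smooth, compactly supported $\chi$. Hence $\|D^2\psi\|\le C_0$ for an absolute constant $C_0\ge1$. Set
$$\lambda=\Big(1+\frac1b\Big)\mu,\qquad a=\pi\sqrt{\frac{\ln M}{2M}},\qquad r=\frac{C_0\sigma ab}\mu.$$

Let $\mathcal Z$ be a maximal $11r$-separated subset of the ball of radius $R/2$. Since $r\le Cb^{3/2}/\sqrt M$, a volume comparison gives

$$\log_2|\mathcal Z|\ge d\log_2\frac R{22r}\ge d(b-C\log_2b). \tag{6}$$

Draw $z$ uniformly from $\mathcal Z$ and, independently, draw $\theta$ from the prior in (3). Every client uses the loss
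$$f(x;G)=\frac\lambda2\|x-z\|^2-\frac\sigma{\sqrt d}\Big(r\Big\langle\theta,\psi\Big(\frac{x-z}r\Big)\Big\rangle+\langle G,x\rangle\Big),\qquad G\sim\mathcal N(0,I_d).$$

Its Hessian differs from $\lambda I$ by at most $C_0\sigma a/r=\mu/b$. For large $M$ it therefore lies between $\mu I$ and $LI$. The minimizer of $F$ is $x^*=z+\sigma\theta/(\lambda\sqrt d)$, which is within $r\le R/2$ of $z$. The noise is as in Appendix A, so both assumptions hold. The gradient is

$$\nabla f(x;G)=\lambda(x-z)-\frac\sigma{\sqrt d}(A_x\theta+G), \tag{7}$$

where $A_x=D\psi((x-z)/r)$. In particular, $\|A_x\|\le1$, and $A_x=0$ when $\|x-z\|>5r$.

**Counting useful states.** We bound the error averaged over the prior, so we may fix the random string and the arrival order. For $t\le M$, let $x(t,\omega)$ be the point queried at arrival $t$ from state $\omega$. Let $x(M+1,\omega)$ be the output from final state $\omega$.

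Call $(t,\omega)$ *useful for $z$* if $\|x(t,\omega)-z\|\le5r$. Let $W_z$ be one plus the number of such pairs. Each pair is useful for at most one $z$, so
$$\mathbb EW_z\le1+(M+1)2^S/|\mathcal Z|.$$
By (6) and $\log_2M=2b\le2d$,

$$\log_2\mathbb EW_z\le d(s+C\log_2b). \tag{8}$$

**Reduction to a Gaussian stream.** Fix $z$. We simulate the server by a machine whose states are the pairs useful for $z$, together with a symbol $\bot$.

At a pair that is not useful, the law of (7) does not depend on $\theta$, so the machine generates the gradient itself. Its initial state is the first useful pair that the simulated server reaches, or $\bot$ if there is none.

From a useful pair with $t\le M$, the machine reads one sample $X\sim\mathcal N(\theta,I_d)$ and forms
$$A_xX+(I-A_x^2)^{1/2}G',$$
where $G'$ is a fresh standard Gaussian vector. This has the law of $A_x\theta+G$, so the machine can answer the query. It then simulates the server up to the next useful pair, or moves to $\bot$ if there is none.

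The state $\bot$ and the pairs with $t=M+1$ are absorbing. One of them is reached within $M$ samples. The machine satisfies the hypotheses of Proposition 2 with $W=W_z$.

At a final pair the machine reports the server's output, and at $\bot$ it reports $z$. In the latter case its distance from $x^*$ is at most $r$, while the server's is at least $4r$. So the machine is never less accurate than the server.

**Bounding the error.** Our choice of $a$ gives $\pi^2d/a^2=2Md/\ln M$. By (3) and Proposition 2,
$$\mathbb E\big[\|\hat x-x^*\|^2\mid z\big]\ge\frac{\sigma^2}{\lambda^2M}\cdot\frac{d\ln M}{2(\ln W_z+2d)}.$$
The right side is convex and decreasing in $W_z$. Jensen's inequality and (8) give
$$\mathbb E\|\hat x-x^*\|^2\ge\frac{\sigma^2}{\lambda^2M}\cdot\frac b{s+C\log_2b}.$$
Finally, $\lambda^{-2}\ge(1-2/b)\mu^{-2}$. ∎

## Appendix D. Proof of Proposition 4

**Proof of Lemma 1.** The unit cubes centered at the integer points lie in a ball of radius $(q+\frac12)\sqrt k$. Its volume is at most $\big(\sqrt{2\pi e}\,(q+\frac12)\big)^k\le(7q)^k$. This proves part 1.

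For part 2, take a prime $p\in(14^k,2\cdot14^k]$. There are fewer than $p$ nonzero integer vectors of norm at most $2\sqrt k$, and each is nonzero modulo $p$. A uniformly random linear form modulo $p$ vanishes on each with probability $1/p$, so some form vanishes on none of them.

Let $\Lambda_k$ be its kernel. Its index is at most $28^k$, and its nonzero vectors have norm greater than $2\sqrt k$. Scaling by $q$ gives both claims. ∎

**Accuracy of Add.** Say that a random vector $\zeta$ has *scale* $\tau$ if $\mathbb E\exp(\|\zeta\|^2/\tau^2)\le2$. The least scale is an Orlicz norm, so it obeys the triangle inequality.

We use the following dimension-free bound [25]. For independent centered vectors $\zeta_1,\dots,\zeta_m$ of scale $\tau$, and an absolute constant $C$,

$$\Pr\Big(\Big\|\frac1m\sum_t\zeta_t\Big\|>C\tau\sqrt{\ell/m}\Big)\le M^{-3}. \tag{9}$$

The *ideal run* of a procedure uses the same roundings, but has unbounded registers and no range checks.

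**Lemma 2.** *Let $d/\ell\le k\le d$, $m\le M$ and $\alpha\le\rho$. Suppose that, given the past, $U(\xi)-\mathbb E_{\mathcal D_i}U$ has second moment at most $\sigma_U^2$ and scale $\tau$ for every client $i$. Put $\varepsilon=\ell^3(\tau/\sqrt m+\alpha)$.*

1. *The ideal run of $\mathrm{Add}(v,U,\alpha,\rho)$ returns $v+\bar U+e$, where*
$$\mathbb Ee=0,\qquad \mathbb E\|e\|^2\le\frac{\sigma_U^2}{m\lfloor Pk/d\rfloor}+2P\alpha^2.$$
2. *If $\max\{\|v\|,\|\bar U\|,\varepsilon\}\le\rho$, then with probability at least $1-PM^{-3}$ the actual and ideal runs agree and $\|e\|\le\varepsilon$.*
3. *The register and $v$ together use at most $kb+(d+k)\log_2(\rho/\alpha)+Cd$ bits.*

*Proof.* Coordinate $j$ is averaged over $mN_j$ independent uploads, with all clients equally represented. A rounded upload has total variance at most $\sigma_U^2+\alpha^2m$. The $P$ merges add martingale differences of norm at most $\alpha$. This proves part 1.

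A centered, rounded upload has scale $\tau+2\alpha\sqrt m$. By (9), with the stated probability every slot average is within $C\sqrt\ell\,(\tau/\sqrt m+\alpha)$ of its mean. For large $M$, the norms of these errors and of the merge roundings sum to at most $\varepsilon$.

On this event each slot average has norm at most $2\rho$. In grid units, the slot sum has norm at most $2\sqrt{md}\,\rho/\alpha\le q\sqrt k$, so it is decoded correctly. The running vector equals the initial $v$, plus a coordinatewise fraction of $\bar U$, plus an error of norm at most $\varepsilon$. It therefore stays in its ball. This proves part 2.

By Lemma 1, the storage is at most $k\log_2(28q)+d\log_2(21\rho/\alpha)$. Part 3 follows from $\frac12\log_2m\le b$ and $k\log_2(d/k)\le d$. ∎

We now analyze Algorithm 1 for any admissible $M'$. By (2), $n\le M'/\ell^5$, so

$$m\ge(1-1/\ell)M'/\ell^4\ge M/(2\ell^5). \tag{10}$$

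The map $x\mapsto x-\eta_j\nabla F(x)$ fixes $x^*$ and is $(1-\mu\eta_j)$-Lipschitz. Also $(1-1/\kappa)^{K_0}\le1/M$, and

$$(1-\mu\eta_j)\rho_{j-1}\le\rho_j\le\rho_{j-1},\qquad \rho_K\le2\ell^8/\sqrt M. \tag{11}$$

**Bounding the ranges.** In iteration $j$, Lemma 2 applies with $\tau=\nu$, and (10) gives $\varepsilon\le C\ell^{-5/2}\rho_j$. For large $M$ we therefore have $\varepsilon\le2L\rho_{j-1}$ and $\varepsilon/L+\alpha_j\le\rho_j/K$.

Suppose $\|x_{j-1}-x^*\|\le(1+\frac{j-1}K)\rho_{j-1}$, which holds for $j=1$. Then $\|\nabla F(x_{j-1})\|\le2L\rho_{j-1}$. On the event of Lemma 2, part 2,
$$\|x_j-x^*\|\le(1-\mu\eta_j)\|x_{j-1}-x^*\|+\varepsilon/L+\alpha_j\le(1+j/K)\rho_j.$$
In particular, $\|x_j\|\le5R$. By induction, with probability at least $1-M^{-2}$, the actual and ideal runs agree and

$$\|x_K-x^*\|\le4\ell^8/\sqrt M. \tag{12}$$

**Bounding the error.** Put $V=\sigma^2/(m\lfloor Pk/d\rfloor)$ and $\Gamma_j=\prod_{i=j+1}^K(1-\mu\eta_i)$. In the ideal run, Lemma 2, part 1 gives
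$$\mathbb E\|x_j-x^*\|^2\le(1-\mu\eta_j)^2\,\mathbb E\|x_{j-1}-x^*\|^2+\eta_j^2V+CP\alpha_j^2.$$
Unrolling this recursion,
$$\mathbb E\|x_K-x^*\|^2\le\Gamma_0^2R^2+V\sum_j(\Gamma_j\eta_j)^2+CP\sum_j(\Gamma_j\alpha_j)^2.$$
The first term is at most $R^2/M^2$. By (11), $\Gamma_j\rho_j\le\rho_K$, so the third term is at most $C/(\ell^2M)$.

For the second term, let $K'=\kappa+K-K_0\ge(1-C/\ell)K$. For $j\ge K_0$ the product telescopes to $\Gamma_j=(\kappa+j-K_0)/K'$. For $j<K_0$ we have $\Gamma_j\le\kappa/K'$. Hence $\Gamma_j\eta_j\le1/(\mu K')$ for all $j$. Using $Pk/d\ge\ell$ and (10), the second term is at most
$$\frac{KV}{\mu^2K'^2}\le\Big(1+\frac C\ell\Big)\frac dk\,\frac{\sigma^2}{\mu^2M'}.$$
The actual output has norm at most $5R$. Disagreement with the ideal run therefore adds at most $36R^2/M^2$, and the error bound follows.

**Bounding the storage.** Since $\alpha_j\ge\ell^{-3}/\sqrt M$, the model costs at most $db+Cd\log_2\ell$ bits. In each call to Add, $\rho/\alpha\le C\ell^{11}$. By Lemma 2, part 3, the call costs at most $kb+Cd\log_2\ell$ further bits. ∎

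## Appendix E. Proof of Proposition 5

Steps 1, 3 and 4 use at most $M/\ell$ uploads each, so the total is at most $M$. With $k=\lceil d/\ell\rceil$, condition (2) gives $k\ell\le Cd$. A short run therefore uses at most $db+Cd\log_2\ell$ bits. The high-probability events used below fail with total probability $O(M^{-2})$.

**Steps 1 and 2.** By (12), $\|w-x^*\|\le2\ell^{-8}$. The anchor costs $O(d\log\ell)$ bits. The register of Step 2 costs $db+O(d\log\ell)$ bits, and the residue kept afterwards costs $O(d\log\ell)$.

We have $M_2\ge(1-4/\ell)M$, and hence
$$\ell^{-5}/\sqrt M\le\alpha\le2\ell^{-5}/\sqrt M.$$
The vector $v_0$ is within $\alpha$ of the average of the $M_2$ rounded gradients. So, for every value of $w$, the error $e_0=v_0-\nabla F(w)$ satisfies

$$\big(\mathbb E\|e_0\|^2\big)^{1/2}\le\sqrt{\frac{\sigma^2+\ell^{-10}}{M_2}}+\alpha\le\Big(1+\frac C\ell\Big)\frac\sigma{\sqrt M}. \tag{13}$$

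By (9), we also have $\|e_0\|\le C\sqrt{\ell/M}$ with high probability.

**Step 3.** The minimizer of the quadratic problem is $\nabla F(w)/\mu$. Its norm is at most $2\kappa\ell^{-8}\le R$, so this problem satisfies both assumptions. By (12),
$$\|\mu\hat y-v_0\|\le C\ell^8/\sqrt M\le\ell^{14}\alpha.$$
Lemma 1 then shows that $v_0$ is decoded exactly. The storage is that of a short run plus $O(d\log\ell)$ bits.

**Step 4.** We show by induction that

$$\|x_j-x^*\|\le\Big(2+\frac j{K_0}\Big)\rho_j,\qquad \|v_j-\nabla F(x_j)-e_0\|\le\frac{Cj}{\ell^2\sqrt M}. \tag{14}$$

Both bounds hold at $j=0$. Assume them at $j-1$. For large $M$ they imply
$$\|v_{j-1}-\nabla F(x_{j-1})\|\le\frac\ell{\sqrt M},\qquad \|v_{j-1}\|\le4L\rho_{j-1},\qquad \|x_j-x_{j-1}\|\le5\rho_{j-1}.$$
The first bound in (14) follows from contraction, since $(1-1/\kappa)\rho_{j-1}\le\rho_j$ and $\ell/(L\sqrt M)+\alpha_j\le\rho_j/K_0$.

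By smoothness of each sample loss, the gradient difference $U$ has norm at most $5L\rho_{j-1}$. Its centered part thus has scale $\tau\le C\ell^{-8}$, and (10) gives $\varepsilon\le C/(\ell^2\sqrt M)$. Lemma 2, part 2 applies with $\bar U=\nabla F(x_j)-\nabla F(x_{j-1})$. It shows that the call succeeds and gives the second bound in (14).

**Bounding the error.** By (14),
$$\|x_j-x^*\|\le\Big(1-\frac1\kappa\Big)\|x_{j-1}-x^*\|+\frac1L\Big(\|e_0\|+\frac C{\ell\sqrt M}\Big)+\alpha_j.$$
We unroll this recursion, using $(1-1/\kappa)^{K_0}\le1/M$ and $(1-1/\kappa)^{K_0-j}\alpha_j\le\alpha_{K_0}\le2\ell^{-3}/\sqrt M$. This gives
$$\|x_{K_0}-x^*\|\le\frac{\|e_0\|}\mu+\frac C{\ell\sqrt M}.$$
By (13), the mean squared error is at most $(1+C/\ell)\mathcal E_0$. The failure events add only $O(M^{-2})$.

**Bounding the storage.** In iteration $j$ of Step 4, the server stores three items.

- The model $x_{j-1}$ costs $d\log_2(1/\rho_j)+O(d\log\ell)$ bits.
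- Given $x_{j-1}$, the model $x_j$ costs $O(d\log\ell)$ bits, by Lemma 1.
- The running gradient and the register cost $d\log_2(\rho_j\sqrt M)+O(d\log\ell)$ bits, by Lemma 2, part 3 and $k\ell\le Cd$.

The terms in $\rho_j$ cancel, and the total is $db+O(d\log b)$. ∎
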